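\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ft}[1]{#1^{\mathrm{ft}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{mycor}[mythm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Exact rates for estimating a density derivative by kernel estimators with oracle tilts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $r$ be even, let $s<r$, and let $f$ range over the positive densities on $\reals$ with $f^{(2)}/f, f^{(4)}/f,\ldots,f^{(r)}/f$ bounded by a given constant. A kernel estimator tilted by weights proportional to $w(X_i)$, with $w>0$ built from $f$, is known to estimate $f^{(s)}$ at the rate $n^{-(r-s)/(2r+1)}$. We study how far this can be improved in worst-case pointwise root mean squared error, for a fixed kernel with mild smoothness and decay and a nonrandom bandwidth that does not depend on $f$. If $w(y)$ may be any function of $y,f(y),\ldots,f^{(r)}(y)$, there are only two cases. The best rate is $n^{-1/2}$ when the Fourier transform of the kernel is the reciprocal of a polynomial of degree at most $r$. For every other kernel, including every compactly supported one, the known rate is exact. If $w$ may depend on the whole of $f$, we find the exact rates for a family of compactly supported splines, one of which gives $n^{-1/2}$. For the Epanechnikov, biweight and triweight family with $s\le r-2$, the gain is exactly a factor $(\log n)^{(2s+1)/(2r+1)}$.
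\end{abstract}

\section{Tilted kernel estimators with oracle weights}

\subsection{Setting and assumptions}

Let $X_1,\ldots,X_n$ be independent with density $f$. For a function $g$ write $g_h=h^{-1}g(\cdot/h)$ and $\ft{g}(\xi)=\int g(y)e^{-i\xi y}dy$, and let $D$ denote differentiation. The tilted estimator of \cite{DH} and its $s$-th derivative are
\begin{equation}
\hat f_n(x)=\sum_{i=1}^n p_iK_h(x-X_i),\qquad
\hat f_n^{(s)}(x)=\sum_{i=1}^n p_iK_h^{(s)}(x-X_i),
\end{equation}
where $(p_1,\ldots,p_n)$ is a probability vector and $K_h^{(s)}$ means $(K_h)^{(s)}$.

Fix an even integer $r\ge2$, an integer $0\le s<r$ and $L>0$. Let $\F$ be the set of positive, $r$ times differentiable densities with
\begin{equation}
|f^{(j)}|\le Lf,\qquad j=2,4,\ldots,r .
\end{equation}
This is the hypothesis of \cite{source}, with the bound made explicit. A \emph{kernel} is a real function $K$ with $\int K=1$ whose weak derivatives satisfy
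\begin{equation}\label{kernel}
|K^{(j)}(y)|\le C(1+|y|)^{-r-2},\qquad 0\le j\le s .
\end{equation}
It need not be symmetric, nonnegative or compactly supported. The bandwidth $h\in(0,1]$ is nonrandom and may depend on $n$, but not on $f$.

\subsection{Choice of the probability weights}

A \emph{rule} assigns to each $f\in\F$ a Borel function $w_f:\reals\to(0,\infty)$, and puts
\begin{equation}
p_i=w_f(X_i)\Big/\sum_{j=1}^n w_f(X_j).
\end{equation}
We call the rule \emph{local} if there is one Borel function $W$ such that
\begin{equation}
w_f(y)=W\bigl(y,f(y),f'(y),\ldots,f^{(r)}(y)\bigr)\qquad\text{for all } f\in\F,\ y\in\reals .
\end{equation}
Rules may change with $n$, and no continuity, boundedness or moment condition is placed on them. The weights of \cite{source} have $w_f=1+h^2g$, with $g$ built from the ratios $f^{(j)}/f$, so they come from a local rule. Put
\[
\mathcal E_n(h,w)=\sup_{f\in\F}\,\sup_{x\in\reals}\Bigl[E\bigl(\hat f_n^{(s)}(x)-f^{(s)}(x)\bigr)^2\Bigr]^{1/2}.
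\]
Let $R_n(K)$ be the infimum of $\mathcal E_n(h,w)$ over all bandwidths and rules, and let $R_n^{\rm loc}(K)$ be the infimum over all bandwidths and local rules.

\subsection{Best possible convergence speed}

For compactly supported $K$, \cite{source} obtains the rate $n^{-(r-s)/(2r+1)}$ in probability, and compares it with the wavelet rate of \cite{HP}. This is the classical minimax rate for estimators that see only the sample \citep{Stone}. The weights above use $f$, however, so minimax lower bounds do not apply to them.

Theorem \ref{dichotomy} settles the question for local rules and every kernel:
\[
R_n^{\rm loc}(K)\asymp
\begin{cases}
n^{-1/2} & \text{if $1/\ft{K}$ is a polynomial of degree at most $r$},\\
n^{-(r-s)/(2r+1)} & \text{otherwise}.
\end{cases}
\]
Thus no local rule improves the known rate for a compactly supported or Gaussian kernel, even if it is nonlinear and is told $f(X_i)$ itself. On the other hand, let $K$ be the $(r/2)$-fold convolution of the Laplace density. Then the weights $w_f=(1-h^2D^2)^{r/2}f/f$, which are again of the form $1+h^2g$, give $n^{-1/2}$ for all $s<r$ with one fixed small bandwidth.

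Theorems \ref{smooth} and \ref{zeros} treat general rules. Fast decay of $\ft{K}$ limits the gain, and so does a real zero of $\ft{K}$. We prove a lower bound for each obstruction and give kernels that attain it. For $r=2$ and $s=0$, some of the exact rates are as follows; the compactly supported kernels $B_m$ are defined before Theorem \ref{smooth}.
\begin{center}
\begin{tabular}{lll}
kernel & local rules & all rules\\ \hline
Laplace & $n^{-1/2}$ & $n^{-1/2}$\\
$B_2$ & $n^{-2/5}$ & $n^{-1/2}$\\
$B_4$ & $n^{-2/5}$ & $n^{-4/9}$\\
Epanechnikov & $n^{-2/5}$ & $n^{-2/5}(\log n)^{-1/5}$
\end{tabular}
\end{center}
All our lower bounds are worst-case over $f$ and $x$. They also hold in probability when the weights have bounded ratios and $nh\ge1$ (Corollary \ref{prob}).

The upper bounds build on known ideas. Inverting a convolution by a differential operator is classical \citep{HW}, and approximate inversion is how bias is reduced in \cite{DH} and \cite{KRV}. Unbiased, generally signed, density estimators that use $f'/f$ at the data are known in molecular simulation \citep{AJ,Rot}. \cite{SD} use $f'/f$ to move the data rather than to reweight them. For untilted estimators, \cite{CMN} characterise the kernels that give a parametric rate for some density. We know of no earlier lower bound that covers all oracle weights. The reflection in the proof of Theorem \ref{dichotomy} adapts the principle that a nonlinear function of a spherically symmetric input correlates like a linear one \citep{Bus,LD}.

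\section{Technical results}

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $h$, $f$ or the rule. We write $\lambda=\sqrt L$ and
\[
\sigma=(nh^{2s+1})^{-1/2},\qquad Y_i=K_h^{(s)}(x-X_i)-f^{(s)}(x),\qquad S=\sum_{i=1}^n w_f(X_i),
\]
so that the error at $x$ is $\sum_i p_iY_i=S^{-1}\sum_i w_f(X_i)Y_i$.

Every $f\in\F$ satisfies
\begin{equation}\label{class}
f(x+y)\le e^{\lambda|y|}f(x),\qquad f\le\lambda/2,\qquad |f^{(j)}|\le Cf\quad(1\le j\le r).
\end{equation}
Indeed, $v=f'/f$ obeys $v'\le\lambda^2-v^2$. If $|v|>\lambda$ somewhere, then $v$ blows up at a finite distance to one side. This gives the first bound. The second follows from $\int f=1$, and the third, for odd $j$, from Taylor's formula for $f^{(j-1)}$ on $[x,x+1]$. In particular $\int f^{(j)}=0$ for $1\le j\le r$.

The lower bounds perturb the density $q(x)=(t/\pi)\operatorname{sech}(tx)$, where $t>0$ is small. Since $|q^{(j)}|\le Ct^jq\le (L/4)q$ for $1\le j\le r$, we have, for smooth $u$,
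\begin{equation}\label{perturb}
\int u=0,\quad \max_{0\le j\le r}|u^{(j)}|\le\min(1/2,L/4)\,q
\quad\Longrightarrow\quad q+u\in\F .
\end{equation}

\begin{mylem}\label{upper}
Suppose that for each $f\in\F$ there is a function $\nu$ with $\int\nu=1$, $|\nu-f|\le f/2$ and $\|K_h^{(s)}*\nu-f^{(s)}\|_\infty\le\beta$. Then the rule $w_f=\nu/f$ has $\mathcal E_n(h,w)\le2\beta+C\sigma$.
\end{mylem}

\begin{proof}
We have $S\ge n/2$. The variables $w_f(X_i)Y_i$ are independent, with mean $K_h^{(s)}*\nu(x)-f^{(s)}(x)$ and second moment at most $Ch^{-2s-1}$.
\end{proof}

For an arbitrary rule, $S$ need not concentrate or even have a mean. We handle this by the standard device of writing powers of $1/S$ as Laplace integrals.

\begin{mylem}\label{lower}
Take any bandwidth and rule, and let $\eps=\mathcal E_n(h,w)$. For $f\in\F$ let $\mu_f$ be the probability measure $E\sum_ip_i\delta_{X_i}$.
\begin{enumerate}
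\item[(a)] There is $c_0>0$ such that, if $\|f^{(s)}\|_\infty\le c_0$, then every interval $I$ of length one has $\mu_f(I)\le C(\eps/\sigma)(\int_If)^{1/2}$.
\item[(b)] $\eps\ge c\sigma$. In particular $R_n(K)\ge cn^{-1/2}$.
\item[(c)] If $v>0$ is such that $Z=n\int(1-e^{-vw_f})f$ lies in $[1,2]$, then the density $\nu=n(1-e^{-vw_f})f/Z$ satisfies $\|K_h^{(s)}*\nu-f^{(s)}\|_\infty\le16\eps$.
\end{enumerate}
\end{mylem}

\begin{proof}
Write $w_i=w_f(X_i)$ and $\ell(u)=Ee^{-uw_1}$.

(a) Since $S^{-2}=\int_0^\infty ue^{-uS}du$ and the $Y_i$ are bounded, for $i\ne j$ we have
\[
E(p_ip_jY_iY_j)=\int_0^\infty u\bigl[E(w_1Y_1e^{-uw_1})\bigr]^2\ell(u)^{n-2}du\ge0 .
\]
Hence $E\sum_ip_i^2Y_i^2\le\eps^2$ for every $x$. Choose $a$ with $\kappa_0=\int_{-a}^a(K^{(s)})^2>0$, and put $c_0^2=\kappa_0/(8a)$. Then
\[
\int_{|x-X_i|\le ah}Y_i^2\,dx\ge\tfrac12\kappa_0h^{-2s-1}-2ahc_0^2\ge\tfrac14\kappa_0h^{-2s-1}.
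\]
Integrating over the $x$ within distance $a$ of $I$ gives $E\sum_ip_i^21_I(X_i)\le C\eps^2h^{2s+1}$. Now apply the Cauchy--Schwarz inequality, using $E\sum_i1_I(X_i)=n\int_If$.

(b) Take $f=q$, with $t$ so small that (a) applies, and sum over $I=[k,k+1)$, $k\in\mathbb Z$. This gives $1\le C\eps/\sigma$.

(c) Let $\Lambda=\int_0^vSe^{-uS}\ell(u)^{1-n}du$. For $n\ge4$ we have $0\le\Lambda\le\ell(v)^{1-n}=(1-Z/n)^{1-n}\le16$. By independence,
\[
E\Bigl(\Lambda\sum_ip_iY_i\Bigr)=n\int_0^vE(w_1Y_1e^{-uw_1})\,du
=Z\bigl\{K_h^{(s)}*\nu(x)-f^{(s)}(x)\bigr\}.
\]
The left side is at most $16\eps$ in absolute value, and $Z\ge1$.
\end{proof}

\begin{mythm}\label{dichotomy}
Let $K$ be a kernel. If $\ft{K}(\xi)=1/Q(i\xi)$ for a polynomial $Q$ of degree at most $r$, then $R_n^{\rm loc}(K)\asymp R_n(K)\asymp n^{-1/2}$. Otherwise
\begin{equation}
R_n^{\rm loc}(K)\asymp n^{-\frac{r-s}{2r+1}} .
\end{equation}
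Every compactly supported kernel falls in the second case.
\end{mythm}

\begin{proof}
In the first case $Q$ has real coefficients and $Q(0)=1$. The function $\nu=Q(hD)f$ has integral one, and $K_h*\nu=f$ by Fourier transformation. By (\ref{class}), $|\nu-f|\le f/2$ for a fixed small $h$. The rule $\nu/f$ is local, so Lemmas \ref{upper} and \ref{lower}(b) give the claim. If such a $K$ had compact support, the identity $Q(iz)\ft{K}(z)=1$ would extend to all complex $z$. Then $Q$ would be constant, which contradicts the Riemann--Lebesgue lemma.

The upper bound in the second case is essentially that of \cite{source}. We include it because our kernels are more general. On polynomials of degree less than $r$, convolution with $K$ acts as a polynomial in $D$ with constant term one. So there is a real polynomial $P$ of degree less than $r$, with $P(0)=1$, such that
\begin{equation}\label{P}
K*P(D)g=g\quad\text{for every polynomial $g$ of degree less than $r$.}
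\end{equation}
Take $\nu=P(hD)f$. Subtracting from $f$ its Taylor polynomial of degree $r-1$ at $x$, we find
\[
|K_h^{(s)}*\nu(x)-f^{(s)}(x)|\le Ch^{-s}\sum_{j<r}h^j\int|K^{(s)}(y)|\,|hy|^{r-j}dy\le Ch^{r-s}.
\]
Now use Lemma \ref{upper} with $h=n^{-1/(2r+1)}$.

For the lower bound in the second case, by Lemma \ref{lower}(b) it is enough to show that every local rule has
\begin{equation}\label{goal}
\eps=\mathcal E_n(h,w)\ge ch^{r-s}.
\end{equation}

\emph{Step 1: a reflection.} Let $\Omega=\{\xi\ne0:\ft{K}(\xi)\ne0\}$. Suppose that $1/\ft{K}$ agreed on $\Omega$ with a polynomial $g$ of degree at most $r$. Then the nonempty set $\{\ft{K}\ne0\}=\{g\ft{K}=1\}$ would be both open and closed, and we would be in the first case. Hence there is a finite set $\Xi=-\Xi\subset\Omega$ on which $1/\ft{K}$ agrees with no such polynomial.

Project the vector $(1/\ft{K}(\xi))_{\xi\in\Xi}$ onto the orthogonal complement in $\mathbb C^\Xi$ of the vectors $((i\xi)^j)_{\xi\in\Xi}$, $0\le j\le r$. The result $(d_\xi)$ is nonzero and satisfies $d_{-\xi}=\bar d_\xi$,
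\begin{equation}\label{orth}
\sum_{\xi}\bar d_\xi(i\xi)^j=0\quad(0\le j\le r),\qquad
\kappa:=\frac1{|\Xi|}\sum_{\xi}\frac{\bar d_\xi}{\ft{K}(\xi)}>0 .
\end{equation}
Let $(a_\xi)$ be uniform on the unit sphere of the real Euclidean space $\{a\in\mathbb C^\Xi:a_{-\xi}=\bar a_\xi\}$, and write $E_a$ for the average over it. Then $E_a(a_\xi\bar a_{\xi'})=1\{\xi=\xi'\}/|\Xi|$. Define the real functions
\[
U(y)=\sum_\xi a_\xi e^{i\xi y},\qquad
\tilde U(y)=\sum_\xi\frac{a_\xi e^{i\xi y}}{\ft{K}(\xi)},\qquad
V(y)=\sum_\xi d_\xi a_\xi e^{i\xi y}.
\]
We have $K*\tilde U=U$ and $E_a[V(y)\tilde U(y)]=\kappa$.

Fix $y$. By (\ref{orth}), the linear functional $a\mapsto V(y)$ is orthogonal to each of the functionals $a\mapsto U^{(j)}(y)$, $0\le j\le r$. Reflection in the hyperplane $\{V(y)=0\}$ therefore preserves the law of $a$, fixes these derivatives, and changes the sign of $V(y)$. So for every bounded Borel $\Psi$,
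\begin{equation}\label{reflect}
E_a\bigl[V(y)\,\Psi\bigl(U(y),\ldots,U^{(r)}(y)\bigr)\bigr]=0 .
\end{equation}

\emph{Step 2: a test function.} Take a real Schwartz function $\rho$ with $\int\rho=1$ such that $\Xi+\operatorname{supp}\ft{\rho}$ is a compact subset of $\Omega$. Define the real function $\phi_a$ by
\[
\ft{\phi_a}(\xi)=\frac{\ft{(\rho V)}(\xi)}{(-i\xi)^s\ft{K}(-\xi)} .
\]
By (\ref{kernel}) this is a $C^2$ function, supported in a fixed compact set that omits $0$. Hence $|\phi_a(x)|\le C/(1+x^2)$, and $\phi_a=\Phi_a^{(r-s)}$ for a function $\Phi_a$ whose derivatives of orders $0,\ldots,r-s$ obey the same bound. By construction,
\begin{equation}\label{dual}
\int\phi_a\,(K^{(s)}*g)=\int\rho Vg\qquad\text{for all bounded $g$.}
\end{equation}
Taking $g=\tilde U$ gives $E_a\int\phi_aU^{(s)}=\kappa$.

Take a smooth compactly supported function equal to one on a long interval centred at $0$, with derivatives bounded independently of the length. Convolve it with the uniform densities on $[-\pi/\xi,\pi/\xi]$ for all positive $\xi\in\Xi$, and call the result $\chi$. Then $\ft{\chi}$ vanishes on $\Xi$. If the interval is long enough, we get
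\begin{equation}\label{signal}
\int\chi U=0\ \text{ for all } a,\qquad E_a\int\phi_a(\chi U)^{(s)}\ge\kappa/2,
\end{equation}
the latter by dominated convergence. Fix such a $\chi$, with support in $I=[-A,A]$, and put
\[
f_a(x)=q(x)+\delta t h^r(\chi U)(x/h).
\]
If $tA\le1$, then $q\ge t/(2\pi)$ on $I$. By (\ref{perturb}) there is $\delta>0$, independent of $t$ and $h$, for which every $f_a$ lies in $\F$ and satisfies $f_a\le t$. In Steps 3 and 4 the constants do not depend on $t$, which is fixed last. We may assume $\eps\le t^{s+1}$, since otherwise (\ref{goal}) holds.

\emph{Step 3: the normalising constant.} We first note that every probability density $\nu$ satisfies
\begin{equation}\label{mass}
\int_I\nu\le C\|K_h*\nu\|_\infty .
\end{equation}
To see this, take a Schwartz function $\varphi\ge1_I$ whose transform is supported in an interval about $0$ on which $|\ft{K}|\ge1/2$. The function $\psi$ with transform $\ft{\varphi}(\xi)/\ft{K}(-h\xi)$ has $\|\psi\|_1\le C$, and $\int\varphi\nu=\int\psi\,(K_h*\nu)$.

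Let $Z_a(v)=n\int(1-e^{-vw_{f_a}})f_a$, and let $Z^\circ(v)$ be the same expression with the integral taken over $\reals\setminus I$. Because the rule is local, $Z^\circ$ does not depend on $a$. Both functions are continuous and increase from $0$ to a limit greater than $2$.

Suppose that $Z_a(v)\in[1,2]$. Let $\nu$ be the density in Lemma \ref{lower}(c) and put $e=K_h*\nu-f_a$. Taylor's formula and the equivalence of norms on polynomials, on intervals of length $1/t$, give
\[
\|e\|_\infty\le C\bigl(t\|e\|_1+t^{-s}\|e^{(s)}\|_\infty\bigr)\le Ct .
\]
By (\ref{mass}), therefore,
\begin{equation}\label{share}
1-Z^\circ(v)/Z_a(v)=\int_I\nu\le Ct\le1/4
\end{equation}
when $t$ is small. Define $v_0$ by $Z^\circ(v_0)=1$, and let $z_a=Z_a(v_0)\ge1$. At the point $v$ where $Z_a(v)=2$, (\ref{share}) gives $Z^\circ(v)>1$. So $v_0<v$ and $z_a\le2$. Applying (\ref{share}) at $v_0$, we obtain $1\le z_a\le1+Ct$ for all $a$.

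\emph{Step 4: conclusion.} Let $g_a(y)=n\{1-e^{-v_0w_{f_a}(hy)}\}f_a(hy)$. The rule is local and $v_0$ does not depend on $a$, so $g_a(y)$ is a bounded Borel function of $y,U(y),\ldots,U^{(r)}(y)$. By (\ref{dual}) and (\ref{reflect}),
\[
E_a\int\phi_a\,(K^{(s)}*g_a)=0 .
\]
Lemma \ref{lower}(c), after rescaling, says that for all $x$
\[
\bigl|K^{(s)}*g_a(x)-z_ah^sq^{(s)}(hx)-z_a\delta th^r(\chi U)^{(s)}(x)\bigr|\le32h^s\eps .
\]
Integration by parts gives
\[
\Bigl|\int\phi_a(x)h^sq^{(s)}(hx)\,dx\Bigr|=h^r\Bigl|\int\Phi_a(x)q^{(r)}(hx)\,dx\Bigr|\le Ch^rt^{r+1}.
\]
Combining these three displays with (\ref{signal}) and $|z_a-1|\le Ct$, we get
\[
Ch^s\eps\ge\delta th^r(\kappa/2-Ct)-Ch^rt^{r+1}.
\]
Fixing $t$ small enough proves (\ref{goal}).
\end{proof}

We turn to rules that may use the whole of $f$. Let
\[
B_2(y)=\frac{\sinh(1-|y|)}{2(\cosh1-1)}\,1\{|y|\le1\},
\]
and for even $m$ let $B_m$ be the $(m/2)$-fold convolution of $B_2$, a hyperbolic B-spline. It is a symmetric, compactly supported probability density. Its derivatives up to order $m-1$ are bounded, because $B_2'$ is bounded and $B_2''$ is a finite measure.

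\begin{mythm}\label{smooth}
For real $m\ge r$ put
\[
\theta_m=\frac{r-s}{2r+1-(2s+1)r/m}.
\]
If a kernel satisfies $|\ft{K}(\xi)|\le C|\xi|^{-m}$, then $R_n(K)\ge cn^{-\theta_m}$. For even $m\ge r$, the kernel $B_m$ satisfies this condition and $R_n(B_m)\asymp n^{-\theta_m}$.
\end{mythm}

Here $\theta_r=1/2$, and $\theta_m$ decreases to $(r-s)/(2r+1)$ as $m\to\infty$. Hence $R_n(K)=n^{-(r-s)/(2r+1)+o(1)}$ for the Gaussian kernel and for every $C^\infty$ kernel of compact support.

\begin{proof}
Let $\chi_0\ge0$ be smooth, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For $\omega\ge\omega_0>0$ put
\[
u(x)=\delta\omega^{-r-1}\{\chi_0(x)\sin\omega x\}',\qquad f_\pm=q\pm u .
\]
Fix $t$ and then $\delta$, depending on $\omega_0$ but not on $\omega$, so that $f_\pm\in\F$, $f_\pm\le2q$ and $\|f_\pm^{(s)}\|_\infty\le c_0$. Given a bandwidth and a rule, let $\eps=\mathcal E_n(h,w)$ and $\mu_\pm=\mu_{f_\pm}$. The biases $\beta_\pm=K_h^{(s)}*\mu_\pm-f_\pm^{(s)}$ satisfy
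\begin{equation}\label{pair}
\|\beta_\pm\|_\infty\le\eps,\qquad 2u^{(s)}=K_h^{(s)}*(\mu_+-\mu_-)-\beta_++\beta_- .
\end{equation}

For $m=r$ the lower bound is Lemma \ref{lower}(b), so let $m>r$ and $\omega_0=1$. Take a nonzero Schwartz function $\psi\ge0$ with $\ft{\psi}$ supported in $[-1/2,1/2]$. It is analytic, so $\int\psi\chi_0>0$. Integrate the identity in (\ref{pair}) against $\psi(x)e^{-i\omega x}$. For large $\omega$ the left side has modulus at least $c\omega^{s-r}$, by the Riemann--Lebesgue lemma. Since $|\ft{\mu_\pm}|\le1$, Parseval's identity gives
\[
c\omega^{s-r}\le C\omega^s(h\omega)^{-m}+C\eps .
\]
Taking $\omega=C_1h^{-m/(m-r)}$ with $C_1$ large yields $\eps\ge ch^{m(r-s)/(m-r)}$. The lower bound now follows from Lemma \ref{lower}(b), because
\begin{equation}\label{balance}
\inf_{0<h\le1}\bigl\{h^{m(r-s)/(m-r)}+\sigma\bigr\}\asymp n^{-\theta_m}.
\end{equation}

Now let $K=B_m$ with $m\ge r$ even. Direct calculation gives
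\[
\ft{B_2}(\xi)=\frac{\cosh1-\cos\xi}{(\cosh1-1)(1+\xi^2)},\qquad
\frac{\cosh1-1}{\cosh1-\cos\xi}=\tanh(\tfrac12)\sum_{j\in\mathbb Z}e^{-|j|-ij\xi}.
\]
So $|\ft{K}(\xi)|\le C|\xi|^{-m}$, and $1/\ft{K}(\xi)=(1+\xi^2)^{m/2}\sum_j\gamma_je^{-ij\xi}$ for a probability distribution $(\gamma_j)$ on $\mathbb Z$ with exponential tails.

Let $J$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,r-1$. If $m=r$, put $\tilde f=f$. If $m>r$, put $\tilde f=J_b*f$ with $b=C_2h^{m/(m-r)}$. Define
\[
g=(1-h^2D^2)^{m/2}\tilde f,\qquad \nu(x)=\sum_j\gamma_j\,g(x-jh).
\]
For small $h$ we then have $\int\nu=1$ and $K_h*\nu=\tilde f$.

If $m=r$, then $|g-f|\le Ch^2f$. If $m>r$ and $h$ is so small that $b\le h$, then (\ref{class}) gives $|\tilde f-f|\le Cb^rf$ and $|\tilde f^{(j)}|\le Cb^{-(j-r)_+}f$ for $j\le m$. Since $h^jb^{r-j}\le h^mb^{r-m}=C_2^{r-m}$ for $r\le j\le m$, we get $|g-f|\le C(h^2+C_2^{r-m})f$. In both cases,
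\[
\Bigl|\sum_j\gamma_jf(x-jh)-f(x)\Bigr|\le f(x)\sum_j\gamma_j(e^{\lambda h|j|}-1),
\]
and the last sum tends to $0$ with $h$. Thus $|\nu-f|\le f/2$ once $C_2$ is large and $h$ is small. Lemma \ref{upper} applies with $\beta=0$ and fixed $h$ if $m=r$. If $m>r$, it applies with $\beta=Cb^{r-s}$, and (\ref{balance}), whose minimiser tends to $0$, completes the proof.
\end{proof}

\begin{mythm}\label{zeros}
If $K$ is a kernel and $\ft{K}$ has a real zero, then
\begin{equation}\label{lograte}
R_n(K)\ge c\,n^{-\frac{r-s}{2r+1}}(\log n)^{-\frac{2s+1}{2r+1}} .
\end{equation}
If $s\le r-2$ and $K(y)\propto(1-y^2)_+^k$ for an integer $k\ge\max(1,s)$, then $R_n(K)$ has exactly the order of the right side of (\ref{lograte}).
\end{mythm}

For these kernels and $s=r-1$, Theorem \ref{dichotomy} and (\ref{lograte}) determine the power of $n$, but we do not determine the logarithmic factor.

\begin{proof}
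The right side of (\ref{lograte}) has the order of $\inf_h\{h^{r-s}/\log n+\sigma\}$, and this order is reached at $h=(\log^2n/n)^{1/(2r+1)}$.

\emph{Lower bound.} We may assume $\eps=\mathcal E_n(h,w)\le1$. Then $\eps/\sigma\le\sqrt n$, and $h\ge c/n$ by Lemma \ref{lower}(b). Let $\zeta>0$ be a zero of $\ft{K}$, and use (\ref{pair}) with $\omega_0=\zeta$ and $\omega=\zeta/h$. We have
\[
\operatorname{Re}\ft{u}(\omega)=\delta\omega^{-r}\int\chi_0(x)\sin^2(\omega x)\,dx\ge c\omega^{-r}.
\]
Taking Fourier transforms in (\ref{pair}) at $\omega$ therefore gives $\|\beta_+\|_1+\|\beta_-\|_1\ge ch^{r-s}$.

Let $T=C_1\log n$. By Lemma \ref{lower}(a), $\mu_\pm\{|y|>T\}\le C\sqrt n\,e^{-tT/2}$. Together with (\ref{kernel}), this gives
\[
\int_{|x|>2T}|\beta_\pm|\le Ch^{-s}\bigl\{\sqrt n\,e^{-tT/2}+(h/T)^{r+1}\bigr\}=o(h^{r-s})
\]
if $C_1$ is large. The integral over $|x|\le2T$ is at most $4T\eps$. Hence $\eps\ge ch^{r-s}/\log n$, and Lemma \ref{lower}(b) yields (\ref{lograte}).

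\emph{Upper bound.} Here $\ft{K}(z)$ is a constant multiple of $z^{-k-1/2}$ times the Bessel function of the first kind of order $k+1/2$. It is even, its zeros are real and simple, and
\[
\ft{K}(z)=c\,z^{-k-1}\{\sin(z-k\pi/2)+O(1/|z|)\}
\]
as $\operatorname{Re}z\to\infty$ in any horizontal strip \citep[Chapters 7 and 15]{Wat}. Consequently the $j$-th positive zero is $j\pi+O(1)$, and $1/(\ft{K})'$ grows polynomially along the zeros. Also, $1/\ft{K}$ grows polynomially on the lines $\operatorname{Im}z=\pm1$, and on vertical segments that join these lines midway between consecutive zeros.

Let $P$ be as in (\ref{P}), let $G(y)=y_+^{r-1}/(r-1)!$, and put $H=G-K*P(D)G$. By (\ref{P}), $H$ is supported in $[-1,1]$. Differentiating $r$ times gives
\begin{equation}\label{H}
(i\xi)^r\ft{H}(\xi)=1-P(i\xi)\ft{K}(\xi).
\end{equation}
The function $H^{(s+1)}=G^{(s+1)}-K^{(s)}*DP(D)G$ is bounded, because $s\le r-2$ and $DP(D)G$ is a locally finite measure. For small $h$ put
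\[
T=\frac{\log(1/h)}{2\lambda},\qquad \tau=h/T,\qquad M=H*J_{1/T},
\]
with $J$ as in the previous proof. Then $M$ is supported in $[-2,2]$ and $\|(M-H)^{(s)}\|_1\le C/T$. For every $l$ we have $|\ft{M}(z)|\le C_lT^l(1+|z|)^{-l}$ on $|\operatorname{Im}z|\le1$. By (\ref{H}), $|\ft{M}(\zeta)|\le C|\zeta|^{-r}$ at each zero $\zeta$ of $\ft{K}$.

The real function
\[
\Theta(y)=\frac1{2\pi}\int_{\operatorname{Im}z=-1}\frac{\ft{M}(z)}{\ft{K}(z)}e^{izy}dz
\]
solves $K*\Theta=M$. Estimating the integral directly, and also after moving the contour to $\operatorname{Im}z=1$, we get
\begin{equation}\label{residue}
\Theta(y)=O(T^Ce^{y}),\qquad
\Theta(y)=i\sum_\zeta\frac{\ft{M}(\zeta)}{(\ft{K})'(\zeta)}e^{i\zeta y}+O(T^Ce^{-y}).
\end{equation}
Both formulas may be differentiated $s$ times. In particular $\Theta,\ldots,\Theta^{(s)}$ are $O(T^C)$ on $\reals$.

Put $N(y)=\Theta(y)\chi_0(\tau y)$ and $F(y)=\int vK(v)\Theta(y-v)\,dv$. Expand $\chi_0(\tau y-\tau v)$ to first order in $v$, and note that $\chi_0(\tau y)=1$ on the support of $M$. This gives
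\[
(K*N-M)^{(s)}(y)=-\tau\chi_0'(\tau y)F^{(s)}(y)+O(\tau^2T^C).
\]
The first term on the right vanishes unless $|y|\ge1/(2\tau)$. For such $y<0$ we have $F^{(s)}(y)=o(1)$ by (\ref{residue}). For such $y>0$ we use $\int vK(v)e^{-i\zeta v}dv=i(\ft{K})'(\zeta)$, which cancels the denominators in (\ref{residue}):
\[
F^{(s)}(y)=-\sum_\zeta(i\zeta)^s\ft{M}(\zeta)e^{i\zeta y}+o(1).
\]
The sum is at most $C\sum_\zeta|\zeta|^{s-r}\le C$ in modulus. Hence $\|(K*N-M)^{(s)}\|_\infty\le C\tau$.

Finally, let $\nu=P(hD)f+h^rN_h*f^{(r)}$, which has integral one. The function $N_h$ is supported in $[-T,T]$ and has $L^1$ norm $O(T^C/h)$. So (\ref{class}) gives
\[
|\nu-f|\le C\bigl(h+h^{r-1}T^Ce^{\lambda T}\bigr)f\le f/2
\]
for small $h$, since $e^{\lambda T}=h^{-1/2}$ and $r\ge2$. By (\ref{H}), $K_h*\nu-f=h^r(K*N-H)_h*f^{(r)}$. Therefore
\begin{align*}
\|K_h^{(s)}*\nu-f^{(s)}\|_\infty
&\le h^{r-s-1}\|(K*N-M)^{(s)}\|_\infty\|f^{(r)}\|_1\\
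&\quad+h^{r-s}\|(M-H)^{(s)}\|_1\|f^{(r)}\|_\infty\;\le\; Ch^{r-s}/T .
\end{align*}
Lemma \ref{upper} with $h=(\log^2n/n)^{1/(2r+1)}$ gives the matching upper bound.
\end{proof}

\begin{mycor}\label{prob}
Fix $\Gamma\ge1$. Suppose that $nh\ge1$ and $\sup w_f\le\Gamma\inf w_f$ for every $f\in\F$. Then, with $c$ depending also on $\Gamma$,
\[
\sup_{f\in\F}\sup_{x\in\reals}\Pr\Bigl(|\hat f_n^{(s)}(x)-f^{(s)}(x)|\ge\tfrac12\mathcal E_n(h,w)\Bigr)\ge c .
\]
For such bandwidths and rules, the lower bounds of Theorems \ref{dichotomy}, \ref{smooth} and \ref{zeros} therefore hold in probability.
\end{mycor}

\begin{proof}
Write $\eps=\mathcal E_n(h,w)$ and scale so that $1\le w_f\le\Gamma$. The average $\bar Y=n^{-1}\sum_iw_f(X_i)Y_i$ satisfies $|\sum_ip_iY_i|\le|\bar Y|\le\Gamma|\sum_ip_iY_i|$. Hence $|E\bar Y|\le\Gamma\eps$. By independence and Lemma \ref{lower}(b),
\[
E(\bar Y-E\bar Y)^4\le C\sigma^4\{1+(nh)^{-1}\}\le C\eps^4 .
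\]
So the error has fourth moment at most $C\eps^4$. Apply the Paley--Zygmund inequality to the squared error at a pair $(f,x)$ where its mean is at least $\eps^2/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adib and Jarzynski(2005)]{AJ}
A.~B. Adib and C.~Jarzynski. Unbiased estimators for spatial distribution functions of classical fluids. \emph{Journal of Chemical Physics}, 122:014114, 2005.

\bibitem[arXiv:1510.07789(2015)]{source}
Estimation of the $r$-th derivative of a density function by the tilted kernel estimator. Preprint, arXiv:1510.07789, 2015.

\bibitem[Bussgang(1952)]{Bus}
J.~J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, MIT Research Laboratory of Electronics, 1952.

\bibitem[Chac\'on et~al.(2007)]{CMN}
J.~E. Chac\'on, J.~Montanero and A.~G. Nogales. A note on kernel density estimation at a parametric rate. \emph{Journal of Nonparametric Statistics}, 19:13--21, 2007. arXiv:1111.4542.

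\bibitem[Doosti and Hall(2016)]{DH}
H.~Doosti and P.~Hall. Making a non-parametric density estimator more attractive, and more accurate, by data perturbation. \emph{Journal of the Royal Statistical Society, Series B}, 78:445--462, 2016.

\bibitem[Epstein et~al.(2025)]{SD}
E.~L. Epstein, R.~Dwaraknath, T.~Sornwanee, J.~Winnicki and J.~W. Liu. SD-KDE: Score-debiased kernel density estimation. arXiv:2504.19084, 2025.

\bibitem[Hall and Patil(1995)]{HP}
P.~Hall and P.~Patil. Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. \emph{The Annals of Statistics}, 23:905--928, 1995.

\bibitem[Hirschman and Widder(1955)]{HW}
I.~I. Hirschman and D.~V. Widder. \emph{The Convolution Transform}. Princeton University Press, 1955.

\bibitem[Kruijer et~al.(2010)]{KRV}
W.~Kruijer, J.~Rousseau and A.~van~der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electronic Journal of Statistics}, 4:1225--1257, 2010.

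\bibitem[Li and Duan(1989)]{LD}
K.-C. Li and N.~Duan. Regression analysis under link violation. \emph{The Annals of Statistics}, 17:1009--1052, 1989.

\bibitem[Rotenberg(2020)]{Rot}
B.~Rotenberg. Use the force! Reduced variance estimators for densities, radial distribution functions and local mobilities in molecular simulations. \emph{Journal of Chemical Physics}, 153:150902, 2020.

\bibitem[Stone(1980)]{Stone}
C.~J. Stone. Optimal rates of convergence for nonparametric estimators. \emph{The Annals of Statistics}, 8:1348--1360, 1980.

\bibitem[Watson(1944)]{Wat}
G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Second edition, Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
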